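\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The largest Gini mean difference of a copula\\ beyond dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multivariate Gini mean difference is the mean distance between two independent draws from a distribution. Bernard and M\"uller found its maximum over all copulas in dimensions two and three, and left higher dimensions $d$ open. We determine the maximum to all orders in $1/d$, for every power $\beta\in(0,2)$ of the distance. Copulas built from spherical designs reach it up to an error smaller than any power of $1/d$. We also prove an explicit bound that is strictly better than the known one for each $d\ge4$, and disprove a conjecture on the bivariate problem with $\beta\ne1$.
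\end{abstract}
\textbf{Keywords}: dependence uncertainty bounds, Gini mean difference, energy distance, spherical design, complete mixability.

\section{Introduction}

The multivariate Gini mean difference of \citet{km} measures the spread of a random vector. It is also a building block of the energy score of \citet{gr} and of the energy distance, see \citet{sr}. To understand how these tools respond to dependence, one has to know how large the mean difference can be when the marginals are fixed. For uniform marginals this means finding
$$
m_\beta(d)=\max_C\E\|U-U'\|^\beta,\qquad 0<\beta<2,
$$
where $U,U'$ are independent with the same $d$-dimensional copula $C$ as their distribution.

\citet{bm} proved that $m_1(2)=\pi/6$ and $m_1(3)=2/3$. The maximizers are the spherically symmetric copulas discussed by \citet{pw}. The proof replaces the marginal constraints by a second moment constraint and applies a theorem of \citet{mattner} and \citet{buja}. For $d\ge3$ the relaxed problem is solved by the uniform distribution on a sphere, which is a copula only when $d=3$. For $d\ge4$ one therefore obtains a bound $B_1(d)$ that is not attained. A later theorem of \citet{fm} solves the relaxed problem whenever $d+\beta\ge4$ and gives the corresponding bound $B_\beta(d)$. We know of no better upper bound for $d\ge4$. For $d=2$ and $\beta\ne1$, \citet{bmo} conjectured that the maximizer is an $L_p$-norm spherical copula with $p=3-\beta$.

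Our main result, Theorem \ref{main}, gives upper and lower bounds that agree to every order in the dimension. For all $\beta\in(0,2)$ and all $N$,
$$
m_\beta(d)=\Big(\frac d6\Big)^{\beta/2}\Big(\sum_{k=0}^N\binom{\beta/2}{2k}t_k(d)+O(d^{-N-1})\Big),
$$
with explicit rational functions $t_k$. The theorem also characterizes the symmetric copulas that are optimal to all orders: every even power sum of their centred coordinates is essentially constant. It follows that $B_\beta(d)$ has a relative error of exact order $d^{-3}$. For $\beta=1$ we add an explicit bound that is strictly below $B_1(d)$ for every $d\ge4$ and has relative error $O(d^{-5})$. We do not obtain a closed form for $m_\beta(d)$ at a fixed $d\ge4$.

The upper bounds start from the usual comparison argument of potential theory, as used for instance by \citet{fm}. The new step is a concavity property in the power sums, which lets us use all moments of the marginals. The lower bounds use the spherical designs of \citet{brv}.

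Section \ref{S2} fixes notation and constructs the extremal copulas. Section \ref{S3} proves the main theorem and Section \ref{S4} the explicit bound. In Section \ref{S5} we disprove the bivariate conjecture and find the sharp bound for two different copulas when $d\ge6$. Section \ref{S6} describes what remains open.

\section{Gini mean difference and balanced copulas}\label{S2}

For independent bounded random vectors $X\sim F$ and $Y\sim G$ put
$$
S_\beta(F,G)=\E\|X-Y\|^\beta,\qquad
\mathcal E_\beta(F,G)=2S_\beta(F,G)-S_\beta(F,F)-S_\beta(G,G),
$$
where $\|\cdot\|$ is the Euclidean norm. We write $S=S_1$ and $\mathcal E=\mathcal E_1$. For $0<\beta<2$ the energy distance $\mathcal E_\beta(F,G)$ is nonnegative and vanishes only if $F=G$, see \citet{gr}.

If $U$ has distribution $C$, we call $X=2U-(1,\dots,1)$ the \emph{centred vector} of the copula $C$. Throughout, $T$ is a uniformly distributed signed permutation matrix, independent of everything else. A copula is \emph{invariant} if $TX$ and $X$ have the same law.

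The maximum $m_\beta(d)=\max_CS_\beta(C,C)$ exists by weak compactness. At the midpoint of $C$ and $C'$ the functional exceeds the average of its two values by $\mathcal E_\beta(C,C')/4$. Hence the maximizer is unique, and therefore invariant. The known bound for $d+\beta\ge4$ is
$$
m_\beta(d)\le B_\beta(d):=(d/12)^{\beta/2}S_\beta(\sigma_d,\sigma_d),
$$
where $\sigma_d$ is the uniform distribution on the unit sphere of $\R^d$.

\subsection{Copulas with constant power sums}

Let $p_a(x)=\sum_{i=1}^dx_i^{2a}$. The centred vector of any copula has $\E p_a(X)=d/(2a+1)$.

\begin{definition}
A copula is \emph{$K$-balanced} if it is invariant and $p_a(X)=d/(2a+1)$ almost surely for $a=1,\dots,K$.
\end{definition}

Constancy of one such sum is complete mixability in the sense of \citet{ww}. Here one coupling has to make $K$ sums constant.

Unit vectors $\xi_1,\dots,\xi_d\in\R^3$ form a \emph{spherical $t$-design} if the average of every polynomial of degree at most $t$ over these points equals its $\sigma_3$-integral. By Theorem 1 of \citet{brv}, such designs exist for every $d\ge ct^2$, with an absolute constant $c$. It is well known that projecting a design on a line gives an equal-weight quadrature rule, see e.g.\ \citet{cz}. We choose the line at random.

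\begin{lemma}\label{exist}
A $K$-balanced copula exists for every $d\ge4cK^2$. A $1$-balanced copula exists for every $d\ge3$.
\end{lemma}

\begin{proof}
Take a $2K$-design and $\Theta\sim\sigma_3$, and put
\begin{equation}\label{design}
X=T\big(\langle\xi_1,\Theta\rangle,\dots,\langle\xi_d,\Theta\rangle\big).
\end{equation}
By Archimedes' theorem, each $\langle\xi_i,\Theta\rangle$ is uniform on $[-1,1]$. The design property applied to $\xi\mapsto\langle\xi,\Theta\rangle^{2a}$ gives $p_a(X)=d/(2a+1)$ for $a\le K$.

For $K=1$ we only need $\sum_j\xi_j\xi_j^\top=(d/3)I$. For $d\ge3$ this holds with
$\xi_j=3^{-1/2}\big(\sqrt2\cos(2\pi j/d),\sqrt2\sin(2\pi j/d),1\big)$.
\end{proof}

For $d=3$ the last vectors are orthonormal, and \eqref{design} gives the maximizer found by \citet{bm}.

\subsection{Moments of the inner product}

Let $\mathcal P_k$ be the set of partitions of $\{1,\dots,2k\}$ into blocks of even size. If $\tau\in\mathcal P_k$ has $b=b(\tau)$ blocks, of sizes $2a_1,\dots,2a_b$, put
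$$
A_\tau(z)=\sum_{i_1,\dots,i_b\text{ distinct}}z_{i_1}^{2a_1}\cdots z_{i_b}^{2a_b}
=Q_\tau\big(p_1(z),\dots,p_k(z)\big).
$$
The polynomial $Q_\tau$ does not depend on $d$. By M\"obius inversion,
\begin{equation}\label{Q}
Q_\tau(v_1,\dots,v_k)=\sum_\pi\prod_{I\in\pi}(-1)^{|I|-1}(|I|-1)!\;v_{\sum_{l\in I}a_l},
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,b\}$. Write $d^{\underline b}=d(d-1)\cdots(d-b+1)$. Expanding the power and averaging over signs and permutations gives, for $d\ge k$,
\begin{equation}\label{moment}
\E\langle z,Ty\rangle^{2k}=\sum_{\tau\in\mathcal P_k}\frac{A_\tau(z)A_\tau(y)}{d^{\underline{b(\tau)}}}.
\end{equation}
For $k=0$ such sums are read as $1$. Define
\begin{equation}\label{tk}
t_k(d)=\Big(\frac3d\Big)^{2k}\sum_{\tau\in\mathcal P_k}\frac1{d^{\underline{b(\tau)}}}\,
Q_\tau\Big(\frac d3,\frac d5,\dots,\frac d{2k+1}\Big)^2 .
\end{equation}
By \eqref{moment}, $t_k(d)=\E(3\langle X,X'\rangle/d)^{2k}$ for independent centred vectors of any $k$-balanced copula.

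\begin{example}\label{ex-t}
We have $t_0=1$ and $t_1=1/d$. For $k=2$ the polynomials $Q_\tau$ are $v_2$ (once) and $v_1^2-v_2$ (three times), so
$$
t_2(d)=\frac3{d(d+2)}+\frac{36(d-3)^2}{25d^3(d-1)(d+2)}.
$$
For $k=3$ they are $v_3$ (once), $v_1v_2-v_3$ and $v_1^3-3v_1v_2+2v_3$ (fifteen times each). In general $\tau$ contributes $O(d^{b(\tau)-2k})$, so the pairings dominate. We obtain
$$
t_3(d)=\frac{15}{d^3}-\frac{342}{5d^4}+O(d^{-5}),\qquad t_4(d)=\frac{105}{d^4}+O(d^{-5}).
$$
\end{example}

\section{Bounds on $S_\beta(C,C)$ in high dimensions}\label{S3}

Fix $\beta\in(0,2)$. Constants in this section may depend on $\beta$ and on the orders $J,K,N$, but not on $d$, the points or the copulas.

\subsection{Concavity in the power sums}

For $x,y\in[-1,1]^d$ put
$$
D(x,y)=d^{-\beta/2}\,\E\|x-Ty\|^\beta\in[0,4].
$$
Suppose that $p_1(y)\ge d/6$. Let $r=(p_1(x)+p_1(y))/d\in[1/6,2]$ and $Z=2\langle x,Ty\rangle/(rd)$. Then $D(x,y)=r^{\beta/2}\E(1-Z)^{\beta/2}$, and $Z$ is symmetric with $|Z|\le1$. Khintchine's inequality, applied to the signs in $T$, gives $\E Z^{2j}=O(d^{-j})$. The binomial coefficients $\binom{\beta/2}{n}$ are absolutely summable. Hence for every $J$,
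\begin{equation}\label{taylor}
D(x,y)=\sum_{j=0}^J\binom{\beta/2}{2j}4^jr^{\beta/2-2j}\,\E\langle x/d,Ty\rangle^{2j}+O(d^{-J-1}).
\end{equation}

The power sums of $x$ enter \eqref{taylor} on different scales. For fixed $K\ge1$ we therefore use the coordinates
$$
u(x)=\Big(\frac{p_1(x)}d,\frac{p_2(x)}{d^4},\frac{p_3(x)}{d^6},\dots,\frac{p_K(x)}{d^{2K}}\Big)
\in\Omega_d:=[0,1]\times[0,d^{-3}]^{K-1}.
$$
The first coordinate is always $p_1(x)/d$, also when $K=1$.

\begin{lemma}\label{concave}
For large $d$ and every $y\in[-1,1]^d$ with $p_1(y)\ge d/6$ there is a smooth function $\Phi_{d,y}$ on $[0,1]^K$ with the following properties.
\begin{enumerate}
\item[(a)] $D(x,y)=\Phi_{d,y}(u(x))+O(d^{-2K-1})$ for $x\in[-1,1]^d$, and the second derivatives of $\Phi_{d,y}$ are $O(1)$.
\item[(b)] If $p_a(y)=d/(2a+1)$ for all $a\le2K$, then $\nabla^2\Phi_{d,y}\le-c_0I$ on $\Omega_d$, for a constant $c_0>0$.
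\end{enumerate}
\end{lemma}

\begin{proof}
Let $f(r)=r^{\beta/2}$ and define
$$
\Phi_{d,y}(u)=\sum_{j=0}^{2K}\frac{4^j}{(2j)!}f^{(2j)}\Big(u_1+\frac{p_1(y)}d\Big)
\sum_{\tau\in\mathcal P_j}\frac{A_\tau(y)}{d^{\underline{b(\tau)}}}\,
Q_\tau\Big(\frac{u_1}d,u_2,\dots,u_K,0,0,\dots\Big),
$$
where $Q_\tau$ uses only its first $j$ arguments. At $u=u(x)$ this is the sum in \eqref{taylor} for $J=2K$, evaluated by \eqref{moment}, except that $p_a(x/d)$ has been replaced by $0$ for $a>K$. For these $a$ we have $0\le p_a(x/d)\le d^{1-2a}\le d^{-2K-1}$. Since $0\le A_\tau(y)/d^{\underline{b(\tau)}}\le1$ and the argument of $f^{(2j)}$ lies in $[1/6,2]$, part (a) follows.

Under the assumption of (b), $\Phi_{d,y}$ does not depend on $y$, and \eqref{Q} shows that $A_\tau(y)/d^{\underline{b(\tau)}}\to\prod_l(2a_l+1)^{-1}$. Thus $\Phi_{d,y}$ converges in $C^2([0,1]^K)$ to
$$
\Phi(u)=\sum_{j=0}^{2K}\frac{4^j}{(2j)!}f^{(2j)}\big(u_1+\tfrac13\big)R_j(0,u_2,\dots,u_K,0,\dots),
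\quad R_j=\sum_{\tau\in\mathcal P_j}\frac{Q_\tau}{\prod_l(2a_l+1)}.
$$
If $W$ has independent coordinates uniform on $[-1,1]$, then $R_j(p_1(z),\dots,p_j(z))=\E\langle z,W\rangle^{2j}$. The product formula for $\sinh$ gives, for small $t$,
$$
\log\E e^{tW_1}=\log\frac{\sinh t}t=\sum_{a\ge1}\gamma_at^{2a},\qquad
\gamma_a=\frac{(-1)^{a-1}\zeta(2a)}{a\pi^{2a}}\ne0 .
$$
The polynomials $p_1,\dots,p_j$ are algebraically independent in dimension at least $j$. Hence, as formal power series,
$$
\sum_{j\ge0}R_j(v)\frac{t^{2j}}{(2j)!}=\exp\Big(\sum_{a\ge1}\gamma_av_at^{2a}\Big).
$$
With $r=u_1+1/3$ and $g_a=4^a\gamma_a$, it follows that
$$
\Phi(u)=f(r)+\sum_{a=2}^Kg_au_af^{(2a)}(r)+\frac12\sum_{a,b=2}^Kg_ag_bu_au_bf^{(2a+2b)}(r)+\cdots,
$$
where the omitted terms have degree at least three in $u_2,\dots,u_K$. All quadratic terms are present because $a+b\le2K$.

For $n\ge1$ we have
$$
f^{(n)}(r)=-c_\beta\int_0^\infty(-s)^ne^{-rs}s^{-1-\beta/2}\,ds,\qquad c_\beta=\frac{\beta/2}{\Gamma(1-\beta/2)}.
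$$
At a point $(u_1,0,\dots,0)$ the Hessian of $\Phi$ is therefore given by
$$
h^\top\nabla^2\Phi\,h=-c_\beta\int_0^\infty\Big(-h_1s+\sum_{a=2}^Kg_ah_as^{2a}\Big)^2e^{-rs}s^{-1-\beta/2}\,ds .
$$
No $g_a$ vanishes, so this is negative for $h\ne0$. By compactness, $\nabla^2\Phi$ is uniformly negative definite on a neighbourhood of $[0,1]\times\{0\}^{K-1}$. This neighbourhood contains $\Omega_d$ for large $d$, and convergence in $C^2$ proves (b).
\end{proof}

\subsection{The maximum to all orders}

The mean $\bar u=\E u(X)$ is the same for all copulas. The next result shows that the loss against the maximum is governed by the variance
$$
V_K(C)=\E\|u(X)-\bar u\|^2=\frac{\Var p_1(X)}{d^2}+\sum_{a=2}^K\frac{\Var p_a(X)}{d^{4a}} .
$$

\begin{proposition}\label{stable}
For every $K\ge1$ there are $c_1,c_2>0$ such that, for all large $d$,
$$
c_1V_K(C)-c_2d^{-2K-1}\le\frac{m_\beta(d)-S_\beta(C,C)}{d^{\beta/2}}\le c_2\big(V_K(C)+d^{-2K-1}\big).
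$$
The first inequality holds for all copulas and the second for all invariant copulas.
\end{proposition}

\begin{proof}
By Lemma \ref{exist} there is a $2K$-balanced copula $C_0$. Let $X$ and $Y$ be the centred vectors of $C$ and $C_0$. For fixed $y$ put $\Delta(y)=\E D(X,y)-\E D(Y,y)$. Since $u(Y)=\bar u$, Lemma \ref{concave}(a) gives
\begin{equation}\label{Delta}
\Delta(y)=\E\Phi_{d,y}(u(X))-\Phi_{d,y}(\bar u)+O(d^{-2K-1})\qquad\text{if }p_1(y)\ge d/6 .
\end{equation}
In the Taylor expansion about $\bar u$, on the convex set $\Omega_d$, the linear term has mean zero. Using in turn $\mathcal E_\beta(C,C_0)\ge0$, the invariance of $C_0$ and Lemma \ref{concave}(b), we get
\begin{align}
S_\beta(C,C)-S_\beta(C_0,C_0)&\le2\big(S_\beta(C,C_0)-S_\beta(C_0,C_0)\big)=2(d/4)^{\beta/2}\E\Delta(Y)\notag\\
&\le(d/4)^{\beta/2}\big(-c_0V_K(C)+O(d^{-2K-1})\big).\label{upper}
\end{align}
As $S_\beta(C_0,C_0)\le m_\beta(d)$, this proves the first inequality. Applied to the maximizer, \eqref{upper} also gives
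\begin{equation}\label{C0}
m_\beta(d)=S_\beta(C_0,C_0)+O(d^{\beta/2-2K-1}).
\end{equation}

If $C$ is invariant, then
$$
S_\beta(C,C)-S_\beta(C_0,C_0)=(d/4)^{\beta/2}\big(\E\Delta(X)+\E\Delta(Y)\big).
$$
For $p_1(y)\ge d/6$, equation \eqref{Delta} and the bound on second derivatives give $|\Delta(y)|=O(V_K(C)+d^{-2K-1})$. Moreover $|\Delta|\le4$ everywhere, and $P(p_1(X)<d/6)\le36V_K(C)$ by Chebyshev's inequality. Together with \eqref{C0} this proves the second inequality.
\end{proof}

\begin{theorem}\label{main}
Let $\beta\in(0,2)$ and let $t_k$ be given by \eqref{tk}. As $d\to\infty$, the following statements hold.
\begin{enumerate}
\item[(a)] For every $N\ge1$,
$$
m_\beta(d)=\Big(\frac d6\Big)^{\beta/2}\Big(\sum_{k=0}^N\binom{\beta/2}{2k}t_k(d)+O(d^{-N-1})\Big).
$$
\item[(b)] For every $K\ge1$, all $K$-balanced copulas satisfy
$$
S_\beta(C,C)=m_\beta(d)\big(1-O(d^{-4K-2})\big).
$$
\item[(c)] Let $C_d$ be invariant copulas with centred vectors $X^{(d)}\in\R^d$. Then $m_\beta(d)-S_\beta(C_d,C_d)=O(d^{-N})$ for every $N$ if and only if $\Var p_a(X^{(d)})=O(d^{-N})$ for every fixed $a$ and $N$.
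\end{enumerate}
\end{theorem}

\begin{proof}
For (a), use \eqref{C0} with $K=N$. We have $S_\beta(C_0,C_0)=(d/4)^{\beta/2}\E D(Y,Y')$ with an independent copy $Y'$ of $Y$. Evaluate this by \eqref{taylor} with $J=N$ and $r=2/3$, noting that $\E(3\langle Y,Y'\rangle/d)^{2k}=t_k(d)$ for $k\le N$.

For (b), note that $\Var p_a(X)$ vanishes for $a\le K$ and is at most $d^2$ otherwise. Hence $V_{2K+1}(C)=O(d^{-4K-2})$. Apply Proposition \ref{stable} with $2K+1$ in place of $K$, and use that $m_\beta(d)$ has order $d^{\beta/2}$.

For (c), suppose that the loss is $O(d^{-N})$ for all $N$. The first inequality of Proposition \ref{stable} gives $\Var p_a(X^{(d)})=O(d^{4a-2K-1})$ for every $K\ge a$. Conversely, if the variances decay as stated, the second inequality bounds the loss by $O(d^{\beta/2-2K-1})$ for every $K$.
\end{proof}

In particular, the copulas \eqref{design} with $K=\lfloor\sqrt{d/(4c)}\rfloor$ are optimal to all orders, for all $\beta\in(0,2)$ at once. The elementary $1$-balanced copula of Lemma \ref{exist} already has relative error $O(d^{-6})$.

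\begin{corollary}\label{gap}
For $\beta\in(0,2)$,
$$
\frac{m_\beta(d)}{B_\beta(d)}=1-\frac{3\beta(2-\beta)(4-\beta)(6-\beta)}{800\,d^3}+O(d^{-4}).
$$
For $\beta=1$ the ratio is $1-\frac9{160}(d^{-3}+d^{-4})+O(d^{-5})$, and
$$
m_1(d)=\sqrt{\frac d6}\Big(1-\frac1{8d}-\frac{15}{128d^2}-\frac{663}{5120d^3}-\frac{7689}{163840d^4}+O(d^{-5})\Big).
$$
\end{corollary}

\begin{proof}
By the binomial series, $B_\beta(d)$ has the expansion of Theorem \ref{main}(a) with $t_k$ replaced by the spherical moment
$$
t_k^\circ=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}.
$$
By Example \ref{ex-t}, the differences $t_k-t_k^\circ$ for $k=1,2,3,4$ equal $0$, $\frac{36}{25}(d^{-3}-7d^{-4})$, $\frac{108}5d^{-4}$ and $0$, up to $O(d^{-5})$. The first claim follows from $\binom{\beta/2}4=-\beta(2-\beta)(4-\beta)(6-\beta)/384$. For the others insert $\binom{1/2}{2k}=-\frac18,-\frac5{128},-\frac{21}{1024},-\frac{429}{32768}$.
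\end{proof}

\begin{remark}
\citet{bm} expected the maximizer for $d\ge4$ to be close to spherical symmetry in some sense. By Theorem \ref{main}(c), its squared radius $p_1(X)$ is indeed constant up to an $L^2$ error smaller than any power of $1/d$. The same is true of $p_2(X),p_3(X),\dots$. Thus the maximizer concentrates near the intersection of any fixed number of $\ell_{2a}$-spheres.
\end{remark}

\section{An explicit upper bound on $S(C,C)$ for $d\ge4$}\label{S4}

Theorem \ref{main} says nothing about a given dimension. We now take $\beta=1$ and $d\ge4$, and use the fourth moment of the marginals with explicit constants. Put
$$
M_d=S(\sigma_d,\sigma_d),\quad \alpha=\frac3{d+2},\quad
\kappa=\frac{5(d-3)}{96(d-2)},\quad \ell_k=\frac{(-1/2)_k}{(d-1/2)_k},
$$
where $(a)_k$ is the rising factorial. The polynomial $H(x)=p_2(x)-\alpha\|x\|^4$ is harmonic.

\begin{lemma}\label{potential}
There are functions $\psi,w$ on $[0,\infty)$ with $\psi(1)=w(1)=1$ such that, for $s=\|x\|^2$,
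$$
\int\|x-\theta\|\,\sigma_d(d\theta)=M_d\psi(s),\qquad
\int\|x-\theta\|H(\theta)\,\sigma_d(d\theta)=M_d\ell_4w(s)H(x).
$$
The function $\psi$ is concave and $C^2$, with $\psi'(1)=1/4$ and $-\psi''\ge\kappa$ on $[7/8,9/8]$. Moreover,
\begin{equation}\label{w}
\min\{1,s^{-7/2}\}\le w(s)\le\Big(\frac2{1+s}\Big)^{7/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $I_k(s)=\int\|\sqrt s\,e_1-\theta\|^{1-2k}\sigma_{d+2k}(d\theta)$, and let $F$ be the Gauss hypergeometric function. By Lemma 8 of \citet{fm},
$$
I_k(s)=F\big(k-\tfrac12,\tfrac{1-d}2;k+\tfrac d2;s\big)\quad(s\le1),\qquad
I_k(s)=s^{1/2-k}I_k(1/s)\quad(s\ge1).
$$
Let $P$ be a homogeneous harmonic polynomial of degree $k$. The Funk--Hecke formula, followed by Rodrigues' formula and $k$ integrations by parts, gives
\begin{equation}\label{FH}
\int\|x-\theta\|P(\theta)\,\sigma_d(d\theta)=\frac{(-1/2)_k}{(d/2)_k}I_k(s)P(x).
\end{equation}
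By Gauss' formula $F(a,b;c;1)=\frac{\Gamma(c)\Gamma(c-a-b)}{\Gamma(c-a)\Gamma(c-b)}$, the right side equals $M_d\ell_kP(x)$ at $s=1$. We take $\psi=I_0/I_0(1)$ and $w=I_4/I_4(1)$.

Termwise differentiation shows that $-\psi''(s)$ is a positive multiple of
$$
F\big(\tfrac32,\tfrac{5-d}2;\tfrac d2+2;s\big)\quad(s<1),\qquad
s^{-3/2}F\big(\tfrac32,\tfrac{1-d}2;\tfrac d2;\tfrac1s\big)\quad(s>1).
$$
Gauss' formula gives $\psi'(1)=1/4$ and $-\psi''(1)=\frac{d-3}{16(d-2)}=\frac65\kappa$ from both sides. We use Euler's integral in the form $F(a,-b;c;z)=\E(1-zW)^b$ with $W\sim\mathrm{Beta}(a,c-a)$. It shows that $\psi''<0$, that $-\psi''(s)\ge\frac65\kappa s^{-3/2}$ for $s\ge1$, and that $-\psi''\ge\frac65\kappa$ on $[0,1]$ if $d\ge5$. If $d=4$, the function $F(\frac32,\frac12;4;s)$ is convex and has logarithmic derivative $3/4$ at $s=1$. In that case $-\psi''(s)\ge\frac65\kappa(1-\frac34(1-s))$ for $s\le1$. These bounds imply $-\psi''\ge\kappa$ on $[7/8,9/8]$.

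Euler's integral also shows that $w$ decreases on $[0,1]$. With $w(s)=s^{-7/2}w(1/s)$ this gives the lower bound in \eqref{w}. Finally,
$$
I_4(s)=(1+s)^{-7/2}\int(1-\rho\theta_1)^{-7/2}\sigma_{d+8}(d\theta),\qquad\rho=\frac{2\sqrt s}{1+s}\le1 .
$$
The integral is a power series in $\rho$ with nonnegative coefficients, so it is largest at $s=1$. This is the upper bound.
\end{proof}

\begin{theorem}\label{explicit}
For $d\ge4$ let
$$
G_d=\frac{9(d-3)^2(d+4)(d+6)}{10d^2(d-1)(2d-1)(2d+1)(2d+3)(2d+5)},
$$
$$
\varepsilon_d=\Big(\frac1{G_d}+\frac{225(d+1)^2(d-2)}{(d-3)^3}\Big)^{-1}.
$$
Then every $d$-dimensional copula satisfies $S(C,C)\le(1-\varepsilon_d)B_1(d)$. As $d\to\infty$, this bound equals $m_1(d)(1+O(d^{-5}))$.
\end{theorem}

\begin{proof}
Let $X$ be the centred vector of $C$ and let $\mu$ be the law of $Z=\sqrt{3/d}\,X$. Put $s=\|Z\|^2$, $q=p_2(Z)$ and $\eta=\E|s-1|$. Then
$$
\E s=1,\qquad \frac{s^2}d\le q\le\frac{3s}d,\qquad
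\delta:=\alpha-\E q=\frac{6(d-3)}{5d(d+2)} .
$$
With $g(s)=2\big(1+(s-1)/4-\psi(s)\big)$, the definition of the energy distance gives
\begin{equation}\label{split}
1-\frac{S(C,C)}{B_1(d)}=1-\frac{S(\mu,\mu)}{M_d}=\E g(s)+\frac{\mathcal E(\mu,\sigma_d)}{M_d}.
\end{equation}
We bound both terms from below in terms of $\eta$.

The function $g$ is convex, with $g(1)=g'(1)=0$ and $g''\ge2\kappa$ on $[7/8,9/8]$. Hence $g(s)\ge\kappa(2t|s-1|-t^2)$ for all $s\ge0$ and $0\le t\le1/8$. Taking $t=\min\{\eta,1/8\}$ yields
\begin{equation}\label{radial}
\E g(s)\ge\kappa\min\{\eta,1/8\}^2 .
\end{equation}

The form $-\iint\|x-y\|\,\nu(dx)\nu'(dy)$ is positive semidefinite on compactly supported signed measures of total mass zero. Apply the Cauchy--Schwarz inequality to $\mu-\sigma_d$ and $H\sigma_d$. By Lemma \ref{potential},
\begin{equation}\label{angular}
\frac{\mathcal E(\mu,\sigma_d)}{M_d}\ge\frac{|\ell_4|}{\int H^2d\sigma_d}\big(\E\,w(s)H(Z)\big)^2
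=\frac{G_d}{\delta^2}\big(\E\,w(s)H(Z)\big)^2 .
\end{equation}
Here we used $|\ell_4|=15/((2d-1)(2d+1)(2d+3)(2d+5))$ and
$$
\int H^2d\sigma_d=\frac{105+9(d-1)}{(d+2)(d+4)(d+6)}-\alpha^2=\frac{24(d-1)}{(d+2)^2(d+4)(d+6)} .
$$

Write $-w(s)H(Z)=\alpha-q+e$, where $e=\alpha(s^2w-1)+(1-w)q$ and $w=w(s)$. If $s\le1$, then \eqref{w} gives $w\ge1$, $s^2w\le1$ and $sw\le\frac25(\frac{10}7)^{7/2}<\frac75$. Since $\alpha\le3/d$ and $q\le3s/d$,
$$
e\ge-\frac3d(1-s)(1+sw)\ge-\frac{36}{5d}(1-s).
$$
If $s\ge1$, then $w\le1$ and $s^2w\ge s^{-3/2}\ge1-\frac32(s-1)$. Since $q\ge s^2/d$,
$$
e\ge\Big(\alpha-\frac1d\Big)(s^2w-1)+\frac{s^2-1}d\ge\frac{7-d}{d(d+2)}(s-1).
$$
Both $(s-1)_+$ and $(1-s)_+$ have mean $\eta/2$. Therefore
$$
-\E\,w(s)H(Z)\ge\delta(1-L\eta),\qquad L=\frac{41d+37}{12(d-3)} .
$$
By \eqref{radial} and \eqref{angular}, the quantity \eqref{split} is at least
$$
\kappa\min\{\eta,1/8\}^2+G_d(1-L\eta)_+^2 .
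$$
If $\eta\ge1/8$, this is at least $\kappa/64>G_d>\varepsilon_d$, because
$$
\frac{G_d}\kappa=\frac{432}{25}\cdot\frac{d-2}{d-1}\cdot\frac{d-3}{d^2}\cdot\frac{d+4}{2d+1}\cdot\frac{d+6}{2d+3}\cdot\frac1{(2d-1)(2d+5)}
$$
is at most $\frac{432}{25}\cdot\frac1{12}\cdot\frac89\cdot\frac1{91}<\frac1{64}$. If $\eta\le1/8$, the Cauchy--Schwarz inequality applied to $1\le L\eta+(1-L\eta)_+$ gives the lower bound $(1/G_d+L^2/\kappa)^{-1}$. This is at least $\varepsilon_d$, since
$$
\frac{L^2}\kappa=\frac{2(41d+37)^2(d-2)}{15(d-3)^3}\le\frac{225(d+1)^2(d-2)}{(d-3)^3}.
$$
The last assertion follows from $\varepsilon_d=\frac9{160}(d^{-3}+d^{-4})+O(d^{-5})$ and Corollary \ref{gap}.
\end{proof}

\begin{example}\label{four}
For $d=4$ the known bound is $B_1(4)=64/(15\pi\sqrt3)=0.784112\ldots$, and $\varepsilon_4=1/17256$. We claim that
$$
0.78389<m_1(4)<0.78407 .
$$
The upper bound is Theorem \ref{explicit}. For the lower bound choose $n$ uniformly from $\{\pm\frac12\}^4$ and then $Z$ uniformly on the unit sphere of $n^\perp$. Each $Z_i$ is uniform on $[-\sqrt3/2,\sqrt3/2]$, so $Z$ defines a $1$-balanced copula $C$.

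Let $P_k(\cos\phi)=\sin((k+1)\phi)/((k+1)\sin\phi)$. By \eqref{FH}, unit vectors $x,y\in\R^4$ satisfy $\|x-y\|=M_4\sum_k\ell_k(k+1)^2P_k(\langle x,y\rangle)$, with uniform convergence. The mean of a spherical harmonic of degree $k$ over the unit sphere of $n^\perp$ is $P_k(0)$ times its value at $n$. Averaging in both variables gives
$$
\frac{S(C,C)}{B_1(4)}=\sum_{k\text{ even}}\ell_kb_k,\qquad b_k=\frac{1+4P_k(1/2)+3P_k(0)}8,
$$
where $\ell_k=-15/((2k-1)(2k+1)(2k+3)(2k+5))$. For $k=0,2,\dots,10$ the values of $b_k$ are $1,0,\frac1{10},\frac17,\frac16,\frac1{22}$, and $b_k\le\frac5{26}$ for even $k\ge12$. By telescoping, $\sum_{k\ge12,\,k\text{ even}}|\ell_k|\le\frac12\sum_{k\ge11}|\ell_k|=1/9660$. Hence $S(C,C)/B_1(4)>1-0.000273$, which proves the claim.
\end{example}

\section{Two related bounds}\label{S5}

\subsection{The bivariate problem for $\beta\ne1$}

For $1<p<\infty$, the circular $L_p$-norm spherical copula $C_p$ of \citet{bmo} has a centred vector with density
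$$
\rho(x)=c_p\big(1-|x_1|^p-|x_2|^p\big)^{-1/p},\qquad |x_1|^p+|x_2|^p<1 .
$$
Their Conjecture 9 states that $C_{3-\beta}$ attains $m_\beta(2)$ for all $\beta\in(0,2)$. It fails for every $\beta\ne1$.

\begin{proposition}
If $p>1$ is not an even integer, then $S_\beta(C_p,C_p)<m_\beta(2)$ for all $\beta\in(0,2)$.
\end{proposition}

\begin{proof}
Suppose that $C_p$ is optimal. Let $Q=(-1/4,1/4)^2$ and $\varphi\in C_c^\infty(Q)$. For small $|t|$, the function $\rho+t\,\partial_1\partial_2\varphi$ is a density with the same marginals as $\rho$. The first variation of $S_\beta$ must vanish, which means that $V=k*\rho$ is zero almost everywhere on $Q$, where $k=\partial_1\partial_2\|x\|^\beta$. The kernel $k$ is even and homogeneous of degree $\beta-2$, so $k$ and $V$ belong to $L^1+L^\infty$. The Fourier transform of $k$ is a nonzero multiple of the locally integrable function $\xi_1\xi_2\|\xi\|^{-2-\beta}$.

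Let $\chi=(-\Delta)^{1+\beta/2}\varphi$. This function is bounded and integrable, and outside the support of $\varphi$ it equals $c'\int\|x-y\|^{-4-\beta}\varphi(y)\,dy$. Taking Fourier transforms gives $k*\chi=c''\partial_1\partial_2\varphi$ with $c''\ne0$. Thus
$$
c''\int\rho\,\partial_1\partial_2\varphi=\int V\chi
=c'\int\varphi(y)\int_{\R^2\setminus Q}V(x)\|x-y\|^{-4-\beta}\,dx\,dy .
$$
The inner integral is smooth in $y\in Q$, so $\partial_1\partial_2\rho\in C^\infty(Q)$. However,
$$
\partial_1\partial_2\rho=c_p(1+p)\operatorname{sgn}(x_1x_2)|x_1x_2|^{p-1}\big(1-|x_1|^p-|x_2|^p\big)^{-2-1/p}
$$
is not smooth across the axes unless $p$ is an even integer.
\end{proof}

\subsection{Upper bound for two different copulas}

For two arbitrary copulas, \citet{bm} obtain $S_\beta(C_1,C_2)\le(d/6)^{\beta/2}$ from Jensen's inequality. The projections used in Lemma \ref{exist} show that this bound is attained from dimension six on.

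\begin{proposition}
For $d\ge6$ and $\beta\in(0,2)$, $\max_{C_1,C_2}S_\beta(C_1,C_2)=(d/6)^{\beta/2}$.
\end{proposition}

\begin{proof}
Write $d=2n+r$ with $n\ge3$ and $r\in\{0,1\}$. Since $d/3-r\ge r$, there are real $a,b$ with $a^2+b^2=(d/3-r)/n\le2/3$ and $2ab=r/n$. Put $a'=\sqrt{1-a^2}$, $b'=\sqrt{1-b^2}$ and $v_j=(\cos(2\pi j/n),\sin(2\pi j/n))$. Let $(\xi_i,\xi_i')$, $i\le d$, be the pairs of unit vectors
$$
\big((a'v_j,a),(b'v_j,-b)\big),\qquad\big((b'v_j,b),(-a'v_j,-a)\big),\qquad j=1,\dots,n,
$$
together with $(e_3,e_3)$ if $r=1$. From $\sum v_j=0$ and $\sum v_jv_j^\top=(n/2)I$ we get
$$
\sum\xi_i\xi_i^\top=\sum\xi_i'(\xi_i')^\top=(d/3)I,\qquad\sum\xi_i(\xi_i')^\top=0.
$$
For independent $\Theta,\Theta'\sim\sigma_3$, the vectors $X=(\langle\xi_i,\Theta\rangle)_i$ and $Y=(\langle\xi_i',\Theta'\rangle)_i$ are centred vectors of copulas, and $\|X-Y\|^2/4=d/6$ almost surely.
\end{proof}

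\section{Conclusions}\label{S6}

We have determined the largest generalized Gini mean difference of a copula to all orders in the dimension. The extremal dependence makes the even power sums of the centred coordinates essentially constant, and random projections of spherical designs achieve this. The spherical bound is too large by a relative amount of order $d^{-3}$, so the numerical correction is small, as Example \ref{four} illustrates.

The exact value of $m_\beta(d)$ for a fixed $d\ge4$ remains unknown, as does the bivariate maximizer for $\beta\ne1$. Our constants are not uniform in the order of the expansion. It would be interesting to know whether designs of strength proportional to $\sqrt d$ are optimal up to an error $e^{-c\sqrt d}$.

\end{document}
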